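# On the Convergence of Statistical Search With Clocked Finite-State Decision Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—Devroye's convergence theorems for statistical (random) search rest on averages over samples of growing size. It is shown that the averages can be replaced by a sequential rule that keeps one bit, besides the two points being compared and the iteration and step counters. Convergence with probability one holds for every measurable performance index and every trial point generator, provided that the probabilities $\alpha_j$ of a purely random trial have a divergent sum and the upper tail of the noise is uniformly integrable. The bit can be dropped if and only if $\sum\alpha_j^r=\infty$ for all $r\ge1$. Rates in the number $n$ of measurements are found when the measurements are bounded, $\inf\alpha_j>0$, and a purely random trial is $\eta$-optimal with probability of order $\eta^\beta$. With $m$ states, the best rate that can be guaranteed for all generators is of exact order $\log\log n/(\log n)^m$. For pure random search, $O(\log n)$ states give every exponent below $1/\max\{\beta,3\}$, and no larger exponent can be guaranteed with $n^{o(1)}$ states.

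## Introduction

RANDOM SEARCH is a standard way to minimize a function $Q(w)$ about which almost nothing is known. A current best point, the basepoint, is compared with one trial point after another. For noisy measurements, Devroye [1], extending Gurin [2] and Matyas [3], proved convergence with probability one without any regularity of $Q$ and for a nearly arbitrary generator of trial points. His Theorems 1 and 2 assume uniformly bounded moments of order at least two. They compare two sample averages, whose sizes must diverge at a speed matched to the noise. Sequential rules, rules that reuse old measurements, and noise of infinite variance are listed there as open.

Later versions also accumulate statistics. Devroye and Krzyżak [4] compare empirical distribution functions under additive noise. Zhou and Jiang [5] and Zhou and Spall [6] pool the measurements at the basepoint under sub-Gaussian noise. If a random trial is $\eta$-optimal with probability of order $\eta^\beta$, the rate proved in [6] has exponent $1/(2\max\{\beta,2\})$ in the number of measurements. By storing averages at many points, Carpentier and Valko [7] reach the minimax exponent $1/\max\{\beta,2\}$. Streaming methods [8] store few points but keep numerical statistics for them.

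Finite memory with a clock goes back to Cover, who used runs of successes for two-armed bandits [9] and for tests [10]. Runs also give the optimal average reward in infinite-armed Bernoulli bandits [11], and memory limits in Lipschitz bandits are studied in [12]. The closest quantitative work concerns deciding the sign of the bias of a single coin. Brody and Verbin [13] and Steinberger [14] treat a fixed number of states. Braverman, Garg, and Zamir [15] show that, with $n$ tosses, a small memory fails below bias $n^{-1/3}$.

This paper keeps the framework of [1] and changes only its decision stage. Theorem 1 obtains the almost sure conclusion of [1], in a larger class of environments, with a single two-state rule. It also tells exactly when one state is enough. Theorems 2 and 3 determine, for bounded measurements, the worst-case rates available with few states. In particular, for pure random search with $\beta\ge3$, about $\log_2\log n$ bits come arbitrarily close to the exponent of [7], which is also that of noise-free search.

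The devices that amplify a small bias, and the unweighted forms of Lemmas 2 and 3, come from the work on coins and are credited where used. Search requires more. The good points are rare, the acceptance probabilities that matter tend to zero, and an infinite sequence of comparisons of random length must be controlled. The lower bounds below hold with probability one in one fixed environment.

## Problem Formulation

Let $W$ be a measurable space with a probability measure $g_B$. A measurement at $w$ is a random variable $\zeta$ whose law depends measurably on $w$ and has a finite mean $Q(w)$. Given $w$, it is independent of the past. As in [1], the environment is an *S-model* if $\zeta\in[0,1]$ and a *P-model* if $\zeta\in\{0,1\}$, and

$$P_B(q)=g_B\{w:Q(w)\le q\},\qquad q_{\min}=\inf\{q:P_B(q)>0\}.\tag{1}$$

The first basepoint $w_1$ is arbitrary. Let $\mathcal F_j$ be the history before iteration $j$. This iteration has three stages.

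1) A *generator* produces a trial point $w_j^*$. For a given number sequence $\alpha_j\in[0,1]$, it is only required that
$$P\{w_j^*\in A\mid\mathcal F_j\}\ge\alpha_j\,g_B(A)\quad\text{for all measurable }A.\tag{2}$$
The case $\alpha_j\equiv1$ is *pure random search*.

2) A *decision rule* performs steps $t=1,2,\dots$, starting from a fixed state. In each step it selects one of the two points and takes one measurement there. It then accepts, rejects, or passes to one of finitely many states for the next step. These choices may be randomized. The selection depends only on $j$, $t$, and the state. The second choice may also depend on the selection and on the measurement just taken.

3) If the rule accepts, $w_{j+1}=w_j^*$. If it rejects, $w_{j+1}=w_j$.

Only rules that stop with probability one are considered.

*Remark 1:* The counters $j$ and $t$, which the procedure of [1] also needs, are not counted as memory. The rule sees neither the coordinates of the points nor the way in which $w_j^*$ was produced. A one-state rule decides whether to go on from the latest measurement alone.

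*Remark 2:* Any memory or auxiliary measurements used by the generator are not counted. Pure random search uses neither.

## Notations and Definitions

Let $\lambda_j$ be the number of steps in iteration $j$, and let $N_j=\lambda_1+\dots+\lambda_j$. When $q_{\min}$ is finite, the errors at iteration $j$ and after $n$ measurements are

$$\Delta_j=\max\{Q(w_j)-q_{\min},0\},\qquad \Delta(n)=\Delta_j\ \text{ for }N_{j-1}\le n<N_j.\tag{3}$$

An *$m$-state rule* has at most $m$ states in every step. For a nondecreasing function $M$, a rule *has $M(n)$ states* if step $t$ of iteration $j$ always has at most $M(N_{j-1}+t)$ states. Logarithms are natural unless a base is shown. The letter $C$ denotes positive constants that do not depend on the running indices.

Let $\zeta^{(c)}$ be $\zeta$ clipped to $[-c,c]$, and let $Q_c(w)$ be its mean. A *vote at level $c$* is a bit obtained in one step as follows. Select one of the two points by a fair coin and measure it. Output 1 with probability $\frac12+\zeta^{(c)}/(4c)$ if it is the basepoint, and with probability $\frac12-\zeta^{(c)}/(4c)$ if it is the trial point. Given the two points, the votes are independent with mean $\frac12+x$, where

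$$x=\frac{Q_c(w_j)-Q_c(w_j^*)}{8c}\in\left[-\tfrac14,\tfrac14\right]\tag{4}$$

is their *bias*. All rules constructed below use only votes. Their acceptance probability in iteration $j$ is a nondecreasing function $a_j(x)$ of the bias. In S-model environments we take $c=1$, so that $Q_c=Q$.

## Theorem of Convergence

Divide the iterations into consecutive finite epochs $I_i$, and use the level $c_i$ in epoch $i$. All upper bounds follow from one observation.

*Lemma 1:* Let $u_i$ be real, let $0<x_i\le\frac14$ for large $i$, and put $p_i=g_B\{Q_{c_i}\le u_i\}$. Suppose that

$$\sum_j a_j(0)<\infty,\qquad \sum_i\exp\Big(-p_i\sum_{j\in I_i}\alpha_ja_j(x_i)\Big)<\infty.\tag{5}$$

Then, with probability one, for all large $i$ the value of $Q_{c_i}$ at the basepoint does not increase during epoch $i$, and is at most $u_i+8c_ix_i$ when the epoch ends.

Indeed, iteration $j$ increases this value with probability at most $a_j(0)$. While the value exceeds $u_i+8c_ix_i$, iteration $j$ brings it to $u_i$ or below with conditional probability at least $\alpha_jp_ia_j(x_i)$, by (2) and (4). So the $i$th term of the second series bounds the probability that the value stays above $u_i+8c_ix_i$ throughout the epoch. The Borel–Cantelli lemma gives both assertions.

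*Theorem 1:* Consider the conditions

$$\sum_j\alpha_j=\infty,\tag{C1}$$

$$\chi(x):=\sup_{w}E\{(\zeta-Q(w)-x)^+\mid w\}\to0\quad\text{as }x\to\infty,\tag{C2}$$

$$\sum_j\alpha_j^r=\infty\quad\text{for every }r\ge1.\tag{C3}$$

a) Under (C1) there is a two-state rule, depending only on $\{\alpha_j\}$, such that for every generator, every initial point, and every environment satisfying (C2),
$$\limsup_{j\to\infty}Q(w_j)\le q_{\min}\quad\text{with probability one}.\tag{6}$$

b) Under (C3) there is a one-state rule with the same property, and with $E\{\lambda_j\mid\mathcal F_j\}\le4$ for all $j$.

c) If (C3) fails, there are a P-model environment on two points, a generator, and an initial point for which no one-state rule satisfies (6).

The proofs of all theorems are in the Appendix.

*Remark 1.1:* Statement (6) is conclusion (36) of [1], and (C1) is its hypothesis (H3). Condition (C2) holds if $\sup_wE|\zeta-Q(w)|^k<\infty$ for some real $k>1$. Thus one rule covers all environments of Theorems 1 and 2 of [1], and others of infinite variance, without knowledge of $k$ or $\chi$. No uniformity is asked of the lower tail, and $q_{\min}=-\infty$ is allowed.

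*Remark 1.2:* In [1] the sample sizes diverge in every random environment. In part b) their means stay bounded. Part b) applies, for instance, to constant $\alpha_j>0$ and to $\alpha_j=1/\log(j+2)$. For $\alpha_j=j^{-a}$ with $0<a\le1$, two states are necessary and sufficient.

## Rates of Convergence

Let $\beta>0$. The following conditions will be used:

$$\zeta\in[0,1],\qquad\inf_j\alpha_j>0,\tag{C4}$$

$$P_B(q_{\min}+\eta)\ge\eta^\beta/C,\qquad0<\eta\le1,\tag{C5}$$

$$P_B(q_{\min}+\eta)\le C\eta^\beta,\qquad\eta>0.\tag{C6}$$

A nondegenerate quadratic minimum in dimension $d$, sampled uniformly, has $\beta=d/2$.

The lower bounds are proved in the P-model environment $\mathcal E_\beta$ given by

$$W=(0,1],\qquad g_B\text{ uniform},\qquad Q(w)=\tfrac12+\tfrac14w^{1/\beta}.\tag{7}$$

It satisfies (C5) and (C6). The *mixed generator* in $\mathcal E_\beta$ draws a uniform $U$ and proposes $U$ or $\max\{w_j,U^2\}$, each with probability $\frac12$. It satisfies (2) with $\alpha_j=\frac12$.

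*Theorem 2:* Let $m\ge1$, and put
$$\Lambda=\limsup_{n\to\infty}\frac{(\log n)^m}{\log\log n}\,\Delta(n).$$
There are positive finite constants $A_1,A_2$, depending only on $m$ and $\beta$, with the following properties.

a) There is an $m$-state rule, depending only on $m$, such that under (C4) and (C5), for every generator, $\Lambda\le A_1$ with probability one.

b) In $\mathcal E_\beta$ with the mixed generator, every $m$-state rule has $\Lambda\ge A_2$ with probability one. In $\mathcal E_\beta$ with pure random search, every $m$-state rule has $\limsup(\log n)^m\Delta(n)=\infty$ with probability one.

Each further state is thus worth one factor of $\log n$. A power of $n$ requires a growing number of states, but the growth can be slow.

*Theorem 3:* Let $\varepsilon>0$ and $\kappa=1/\max\{\beta,3\}$.

a) There is a rule with $O(\log n)$ states, depending only on $\varepsilon$ and $\min\{\beta,3\}$, such that pure random search under (C4)–(C6) has
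$$\Delta(n)=O(n^{-\kappa+\varepsilon})\quad\text{with probability one}.\tag{8}$$
Under (C4) and (C5), for every generator, the same rule gives $\Delta(n)=O(n^{-\kappa'})$ with probability one, where $\kappa'>0$ depends only on $\beta$.

b) In $\mathcal E_\beta$ with pure random search, every rule with $n^{o(1)}$ states has $\limsup n^{\kappa+\varepsilon}\Delta(n)=\infty$ with probability one. Every rule with $o(\log n/\log\log n)$ states has $\limsup n^{\varepsilon}\Delta(n)=\infty$ with probability one.

*Remark 3.1:* The number of bits needed to guarantee a polynomial rate is therefore $(1+o(1))\log_2\log n$. Going on to $o(\log n)$ bits does not improve the exponent. The exponent $\kappa$ exceeds the one proved in [6] for every $\beta$, although [6] allows unbounded noise. It equals the unrestricted exponent of [7] exactly when $\beta\ge3$.

*Remark 3.2:* The proofs of Theorems 2b) and 3b) work conditionally on $\mathcal F_j$. They remain valid if the rule for iteration $j$ is chosen using the whole past, or even the exact value $Q(w_j)$. Hence the "aging" basepoint proposed in [1] cannot improve these rates. They are set by the memory available while a trial point is examined.

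## Conclusion

Averaging is not needed for the convergence of statistical search. A clocked decision rule with one bit converges under weaker assumptions on the noise than those of [1]. For bounded measurements, the number of states determines the worst-case rate. Nothing new is claimed about the averaging rule of [1] itself. Three questions remain.

1) For pure random search with $m$ states, Theorem 2 fixes the power of $\log n$ but not the factor $\log\log n$.

2) The optimal rates for heavy-tailed noise are not determined here.

3) For $\beta<3$ the rule of Theorem 3 uses the value of $\beta$. It would be useful to remove this dependence.

## Appendix

Two standard facts will be used; see, e.g., [20]. For events $A_j\in\mathcal F_{j+1}$, Lévy's lemma says that, almost surely, infinitely many $A_j$ occur if and only if $\sum P\{A_j\mid\mathcal F_j\}=\infty$. For $\mathcal F_{j+1}$-measurable $Y_j\ge0$, the sum $\sum Y_j$ is almost surely finite on the event $\sum E\{Y_j\mid\mathcal F_j\}<\infty$.

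The lower bounds need two inequalities. Consider one iteration in a P-model environment, with a fixed basepoint and a trial point of mean $p\in[\frac12,\frac34]$. Fix an integer $k\ge0$, and let the rule have at most $M$ states in each step $t<2^{k+1}$. Let $f(p)$ be the probability of acceptance at a step $t\in[2^k,2^{k+1})$. Let $\tau(p)=E\min\{\lambda,2^k\}$, where $\lambda$ is the number of steps.

We may suppose that a bit $z_t$ of mean $p$ is drawn at every step, and is used if the trial point is selected. The law of all other randomness does not involve $p$. Call a pair $v=(t,\text{state})$ a node. Let $\pi(v)$ be the probability of reaching it, and let $\phi_z(v)$ be the probability of the event defining $f$, given $v$ and $z_t=z$. Differentiating with respect to the mean of each bit separately gives

$$f'(p)=\sum_v\pi(v)\,(\phi_1(v)-\phi_0(v)).\tag{A1}$$

*Lemma 2:* For $0<\xi\le\frac12$,
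$$|f'(p)|\le32\,\big(4\log_2(2^{k+1}/\xi)\big)^M\,(f(p)+\xi).$$

*Proof:* We first reproduce the argument of Steinberger [14], which uses the relabeling of [13]. A *program of width $s$* has layers of $s$ nodes and a starting node. At each step one of two maps, chosen by the input bit, leads to the next layer. The nodes of the last layer carry outputs 0 or 1. Let $\Phi(p)$ be the probability of output 1. For $L\ge2$, let $D_s$ be the largest $|\Phi'(\frac12)|$ over programs of width $s$ with at most $L$ steps. We claim that

$$D_s\le4(4\log_2L)^{s-2},\qquad s\ge2.\tag{A2}$$

The *value* of a node is the probability of output 1 from it under fair bits. A step is *active* if its two maps differ. Only active steps contribute to (A1).

Let $s=2$, and let $\gamma_t\le1$ be the distance between the two values after step $t$. Then $\gamma_{t-1}\le\gamma_t$. At an active step some node has the midpoint as its value, so $\gamma_{t-1}\le\gamma_t/2$. Such a step contributes at most $\gamma_t$. Hence $D_2\le2$.

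Let $s\ge3$. Order each layer by value, breaking ties arbitrarily. At each node, exchange the two outgoing edges if necessary so that bit 1 leads to a node at least as high as bit 0 does. This preserves the values and the $\pi(v)$, and replaces each term of (A1) by its absolute value. At an active step the two maps cannot now both be bijections, since one dominates the other. So a fair bit selects a map that is not onto with probability at least $\frac12$.

Put $J=\lceil2\log_2L\rceil+1$, and assign the active steps cyclically to $J$ classes. The contribution of one class to $\Phi'(\frac12)$ is the expected derivative of the program obtained by fixing all other bits at random. Except with probability $L2^{1-J}\le1/L$, a map that is not onto occurs between every two consecutive steps of the class. In that case at most $s-1$ nodes are reachable before each step of the class, and the restricted program has width $s-1$. In every case its derivative is at most $L$. Thus $D_s\le J(D_{s-1}+1)$, and so $D_s+2\le J(D_{s-1}+2)$. Since $J\le4\log_2L$, (A2) follows.

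By averaging, (A2) holds for randomized programs. A bit of mean $p+h$ can be produced by outputting 1 with probability $2p-1$ and otherwise copying a bit of mean $\frac12+h/(2-2p)$. Hence $|\Phi'(p)|\le2D_s$ on $[\frac12,\frac34]$.

Now fix $p$ and put $R=\lceil1/(2f(p)+2\xi)\rceil\le1/\xi$. Run the first $2^{k+1}-1$ steps of the rule $R$ times independently, and output 1 if the event defining $f$ ever occurs. This needs two more states, one to wait for the next run and one to record success. The resulting program has width $M+2$, at most $2^{k+1}/\xi$ steps, and $\Phi=1-(1-f)^R$. Since $(1-f(p))^{R-1}\ge1-(R-1)f(p)\ge\frac12$,
$$|f'(p)|\le2|\Phi'(p)|/R\le8D_{M+2}\,(f(p)+\xi).\qquad\blacksquare$$

The next lemma adapts the cube-root bound of [15] to rare acceptance and to the expected, instead of the maximal, number of steps. The use of distances between pairs of values as a potential is in the spirit of [18].

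*Lemma 3:* $\ |f'(p)|\le4(k+1)\,(M\tau(p))^{1/3}f(p)^{2/3}$.

*Proof:* Put $d(v)=|\phi_1(v)-\phi_0(v)|$. Split each step in two, revealing first $z_t$ and then the rest. Let $X$ be the martingale of conditional probabilities of the event defining $f$. At node $v$, its increment in the first half step has variance $p(1-p)d(v)^2$. Therefore

$$p(1-p)\sum_v\pi(v)d(v)^2\le f.\tag{A3}$$

For $0\le l\le k$, let $\mathcal V_l$ be the set of nodes with $2^l\le t<2^{l+1}$, and let $\pi_l=P\{\lambda\ge2^l\}$. We may assume $\pi_l>0$. Take two independent copies $X,X'$, each conditioned on reaching step $2^l$. From that step on, $|X-X'|$ is a submartingale, with final mean at most $2f/\pi_l$. Both copies visit $v\in\mathcal V_l$ with probability $(\pi(v)/\pi_l)^2$. The next half step then raises $|X-X'|$ from zero to a mean of $2p(1-p)d(v)$. Therefore

$$p(1-p)\sum_{v\in\mathcal V_l}\pi(v)^2d(v)\le\pi_lf.\tag{A4}$$

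Write $\pi d=(\pi d^2)^{1/3}(\pi^2d)^{1/3}\cdot1$ and apply Hölder's inequality to the at most $M2^l$ nodes of $\mathcal V_l$. Since $p(1-p)\ge3/16$ and $2^l\pi_l\le\tau$,
$$\sum_{v\in\mathcal V_l}\pi(v)d(v)\le(16/3)^{2/3}f^{2/3}(M2^l\pi_l)^{1/3}\le4f^{2/3}(M\tau)^{1/3}.$$
Sum over $l$ and use (A1). $\blacksquare$

### Proof of Theorem 1

Number the epochs from $i=2$, and take $c_i=i$ and $x_i=i^{-2}$. Both rules use runs, as in [9], [10], and are built so that

$$\sum_ja_j(0)<\infty,\qquad\sum_{j\in I_i}\alpha_ja_j(x_i)\ge i.\tag{A5}$$

*1) The two-state rule:* By (C1), choose the epochs with $\sum_{j\in I_i}\alpha_j\ge2i$. In iteration $j\in I_i$, choose an integer $k\ge1$ with $2(1+2x_i)^{-k}\le j^{-2}$, and put $R=\lceil(\frac12+x_i)^{-k}\rceil$. Read up to $R$ blocks of $k$ votes. Accept as soon as a block consists of ones only, and reject if none does. The state records whether the current block has contained a zero. We have $a_j(0)\le R2^{-k}\le j^{-2}$ and $a_j(x_i)\ge1-e^{-1}>\frac12$. This gives (A5).

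*2) The one-state rule:* Reject at the first zero, and accept after $k_j$ ones. A vote is zero with probability at least $\frac14$, so $E\{\lambda_j\mid\mathcal F_j\}\le4$.

For epoch $i$ put $\theta=\log_2(1+2x_i)\in(0,1)$. By (C3), choose $I_i$ so long that $S=\sum_{j\in I_i}\alpha_j^{1/\theta}$ satisfies $S^\theta\ge2i^3$. Let $k_j$ be the least integer with $2^{-k_j}\le\alpha_j^{1/\theta}/(i^2S)$. If $\alpha_j=0$, reject at the first step. Then $\sum_{j\in I_i}a_j(0)\le i^{-2}$. Since $a_j(x_i)=a_j(0)^{1-\theta}$,
$$\sum_{j\in I_i}\alpha_ja_j(x_i)\ge S\,(2i^2S)^{\theta-1}\ge S^\theta/(2i^2)\ge i.$$

*3) Convergence:* Fix a real $q>q_{\min}$. By dominated convergence, $Q_i\to Q$ pointwise. Hence $\liminf g_B\{Q_i\le q\}\ge g_B\{Q<q\}>0$. By (A5), Lemma 1 applies with $u_i=q$. So, almost surely, the basepoint $v_i$ at the end of epoch $i$ has $Q_i(v_i)\le q+8/i$ for large $i$.

To remove the clipping, put $Z=\zeta-Q(w)$ and $\mu=\min\{Q(w),q+1\}$. Then
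$$\zeta^{(c)}\ge\min\{\mu+Z,c\}=\mu+Z-(Z-c+\mu)^+.$$
Taking means gives, for all $w$,

$$\min\{Q(w),q+1\}\le Q_c(w)+\chi(c-q-1).\tag{A6}$$

By (C2), it follows that $Q(v_i)<q+1$ for large $i$. Since $\zeta^{(i+1)}\le\zeta^{(i)}+(\zeta-i)^+$, we then have
$$Q_{i+1}(v_i)\le q+8/i+\chi(i-q-1).$$
The value of $Q_{i+1}$ at the basepoint does not increase during epoch $i+1$. Applying (A6) again,
$$\min\{Q(w_j),q+1\}\le q+8/i+2\chi(i-q-1),\qquad j\in I_{i+1}.$$
Thus $\limsup Q(w_j)\le q$. Letting $q$ decrease to $q_{\min}$ along a sequence proves a) and b).

*4) Necessity of (C3):* Let $\sum\alpha_j^r<\infty$, where we may take $r\ge2$. Put $\theta=1/(r-1)$. Choose $\delta\in(0,\frac12)$ so small that $\rho=1/(1-2\delta)\le2-2^{-\theta}$. Then also $\rho\le2^\theta$.

Take $W=\{0,1\}$ with $g_B$ uniform, $Q(0)=\frac12$, $Q(1)=\frac12+\delta$, and $w_1=1$. The generator proposes 0 with probability $\alpha_j/2$, and 1 otherwise. For a one-state rule, let $b_j$ be the probability of accepting 0 against the basepoint 1. Let $b_j'$ be that of accepting 1 against the basepoint 0.

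Fix $j$. Let $s_t$ and $u_t$ be the conditional probabilities of continuing and of accepting at step $t$ in the first situation, and let $s_t',u_t'$ be those in the second. The probability of any outcome of a step changes by a factor of at most $\rho$ between the two situations. Hence $u_t'\ge u_t/\rho$ and
$$s_t'\ge\max\{s_t/\rho,\ 1-\rho(1-s_t)\}\ge s_t^{1+\theta}.$$
For $s_t\le\frac12$ the last inequality follows from $\rho\le2^\theta$. On $[\frac12,1]$ it follows from the convexity of $s^{1+\theta}$ by checking the endpoints.

Put $S_t=\prod_{l<t}s_l$ and $T_t=\sum_{l\ge t}u_lS_l$. Then $T_t\le S_t$, and $T_t$ decreases from $b_j$ to 0. Therefore
$$\rho\,b_j'\ge\sum_tu_tS_t^{1+\theta}\ge\sum_t(T_t-T_{t+1})T_t^\theta\ge\frac{b_j^{1+\theta}}{1+\theta}.$$

From the basepoint 0, iteration $j$ moves to 1 with probability at least $b_j'/2$. So (6) would force $\sum b_j'<\infty$, and hence $\sum b_j^{1+\theta}<\infty$. Hölder's inequality then gives $\sum\alpha_jb_j<\infty$. But then the basepoint stays at 1 forever with probability $\prod(1-\alpha_jb_j/2)>0$, contradicting (6). $\blacksquare$

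### Proof of Theorem 2a)

The rule evaluates a tree of the kind used for amplification in [16], [17] and, with bounded width, in [13], [14]. The tree has $m$ levels of gates. A gate of level $l$ has $b_l$ inputs, and outputs 1 if and only if all of them are 0. The leaves are successive votes if $m$ is even, and their complements if $m$ is odd. The rule accepts if the top gate outputs 1. Thus $a_j$ is nondecreasing.

Reading the leaves from left to right needs $m$ states. In state 0, every gate above the current leaf has so far received only zeros. In state $l$, where $1\le l<m$, the current gate of level $l$ has received a 1. The rule then ignores the votes up to the last leaf of that gate, where it passes 0 upward. The counter $t$ tells where gates end. A 1 received by the top gate causes rejection.

Let $e^{-y_l(x)}$ be the probability of a 1 at level $l$, the leaves being level 0. Then $y_0(0)=\log2$ and
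$$y_l=b_l\,\varphi(y_{l-1}),\qquad\varphi(y)=-\log(1-e^{-y})=\sum_{s\ge1}e^{-sy}/s.$$
The series shows that $\varphi(y)\ge e^{-y}$, and that $\varphi(y+h)\le e^{-h}\varphi(y)$ for $h\ge0$. Also $\varphi(\log2)=\log2$.

For $j<5$ the rule simply rejects. For $j\ge5$ put $k=\log j+2\log\log j\ge2$, and define successively $b_l=\lceil k/\varphi(y_{l-1}(0))\rceil$. Then $k\le y_l(0)\le k+\log2$ for $l\ge1$, and $b_l\le1+2ke^k$. Hence

$$\frac1{2j\log^2j}\le a_j(0)\le\frac1{j\log^2j},\qquad\lambda_j=O(j^{2m}).\tag{A7}$$

For $0\le x\le\frac14$ put $h_l=|y_l(x)-y_l(0)|$, so that $h_0\ge x$. The ratio $y_l(x)/y_l(0)$ is either at most $e^{-h_{l-1}}$ or at least $e^{h_{l-1}}$. In both cases
$$h_l\ge k(1-e^{-h_{l-1}})\ge(k/2)\min\{h_{l-1},1\}.$$
By induction,

$$a_j(x)\ge a_j(0)\exp\big(\min\{(k/2)^mx,\ k/2\}\big).\tag{A8}$$

Take $I_i=[2^i,2^{i+1})$, on which $k/2\ge i/3$, and put
$$x_i=3^m(m\beta+3)\,i^{-m}\log i,\qquad u_i=q_{\min}+x_i.$$
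For large $i$, (A8) gives $a_j(x_i)\ge a_j(0)\,i^{m\beta+3}$ on $I_i$. By (A7), $\sum_{j\in I_i}a_j(0)\ge i^{-2}/C$. By (C5), $p_i\ge i^{-m\beta}/C$. So $p_i\sum_{j\in I_i}\alpha_ja_j(x_i)\ge i/C$, and (5) holds.

By Lemma 1, almost surely $\Delta_j\le9x_i$ for all large $i$ and all $j\ge2^{i+1}$. If $n<N_j$, then $n=O(j^{2m+1})$ by (A7), so $\log j\ge(\log n)/(2m+2)$ for large $n$. The assertion follows. $\blacksquare$

### Proof of Theorem 3a)

The first two parts give a version of the coin test of [15], with logarithmic width and nearly cubic cost. The third screens trial points with increasing precision, as elimination methods do [19].

*1) A gate:* Fix an integer $G\ge4$. The gate reads independent bits of mean $\frac12+x$. Let $S_l$ be the number of ones minus the number of zeros among the first $l$ bits. It stops at the first $T$ with $|S_T|=16G$ or $T=32G^2$, and outputs 1 with probability $\frac12+S_T/(32G)$.

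The bias $\psi(x)$ of the output is odd by symmetry, and nondecreasing by the usual coupling. By Wald's identity, $\psi(x)=x\,ET/(16G)$.

If $0\le x\le1/(8G)$, the drift over $32G^2$ bits is at most $8G$. By Kolmogorov's inequality, with probability at least $\frac12$ the walk stays at distance less than $8G$ from its mean throughout. Hence $ET\ge16G^2$ and $\psi(x)\ge Gx$. By monotonicity, $\psi(x)\ge\min\{Gx,\frac18\}$ for all $x\ge0$.

If $x\ge\frac18$, the unstopped walk ever reaches $-16G$ with probability at most $(3/5)^{16G}$. By Hoeffding's inequality, it is below $16G$ after $32G^2$ bits with probability at most $e^{-G^2/4}$. So the output is 0 with probability at most
$$\delta=(3/5)^{16G}+e^{-G^2/4}.$$

A *test of depth 0* is a vote. A *test of depth $d$* is the gate applied to independent tests of depth $d-1$. A test is *passed* if it outputs 1. For $d\ge1$ and votes of bias $x$, we have shown that

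$$P\{\text{pass}\}\ge1-\delta\ \text{ if }G^{d-1}x\ge\tfrac18,\qquad P\{\text{pass}\}\le\delta\ \text{ if }G^{d-1}x\le-\tfrac18.\tag{A9}$$

At $x=0$ the probability is $\frac12$.

*2) Its memory:* Put $H=1024G^3$. A test of depth $d$ can be run in exactly $H^d$ steps with at most $1+d(H+2)$ states. To see this, divide the steps into $H$ slots of length $H^{d-1}$. There are fewer than $H$ positions $(l,S_l)$ at which the gate can read a bit. Give each its own slot, in order of increasing $l$.

In the slot of its current position, the rule runs a test of depth $d-1$ to obtain the next bit. The position is then known from the step counter and need not be stored. At all other times the rule ignores the measurements and remembers only the next position or the output. This adds at most $H+2$ states to those needed at depth $d-1$.

*3) The rule:* Put $\gamma=\min\{\beta,3\}$. In iteration $j$, let $d$ be the least positive integer with $G^{d-1}\ge j^{1/\gamma}$. Run one test of each depth $1,\dots,d$, and then $\lceil2\log_2j\rceil$ further tests of depth $d$. Reject at the first failure, and accept if there is none. This rule has $O(\log j)$ states, hence $O(\log n)$ states, and $a_j(0)\le j^{-2}$.

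Fix $\sigma\in(0,\frac14)$. Choose $G$ so large that $H\delta\le\frac12$, $H\le G^{3+\sigma}$, and, for large $j$,
$$a_j(j^{-1/\gamma}/8)\ge2^{-d}(1-\delta)^{\lceil2\log_2j\rceil}\ge j^{-\sigma}.$$
The first inequality here comes from (A9).

Apply Lemma 1 with $I_i=[2^i,2^{i+1})$, $x_i=2^{-i/\gamma}/8$, and $u_i=q_{\min}+2^{-i(1-2\sigma)/\beta}$. By (C4) and (C5), $p_i\sum_{j\in I_i}\alpha_ja_j(x_i)\ge2^{i\sigma}/C$ for large $i$. Since $\gamma\le\beta$, almost surely

$$\Delta_j=O(j^{-(1-2\sigma)/\beta}).\tag{A10}$$

Moreover, for $j\ge2$,

$$\lambda_j\le Cj^{(3+\sigma)/\gamma}\log j.\tag{A11}$$

Thus $N_j=O(j^{1+4/\gamma})$. This proves the assertion about arbitrary generators, with $\kappa'=1/(2\beta(1+4/\gamma))$.

*4) The cost of pure random search:* Let $y=Q(w_j^*)-q_{\min}$ and $z_j=2\max\{\Delta_j,j^{-1/\gamma}\}$. Suppose that $y>z_j$. Then the bias is at most $-y/16$. Let $s$ be the least integer with $G^{s-1}y\ge2$, so that $2\le s\le d$. By (A9), each test of depth at least $s$ is passed with probability at most $\delta$. The expected number of steps is therefore at most
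$$\sum_{l=1}^{s}H^l+\sum_{l\ge1}\delta^lH^{s+l}\le3H^s\le Cy^{-3-\sigma}\le Cy^{-\gamma}j^{(3+\sigma)/\gamma-1}.$$

By (C6) and $\gamma\le\beta$, we have $E\{y^{-\gamma};\,y>j^{-1/\gamma}\}\le C\log j$. The remaining case $y\le z_j$ has conditional probability at most $Cz_j^\beta$, and there we use (A11). Together,
$$E\{\lambda_j\mid\mathcal F_j\}\le C\,(z_j^\beta+j^{-1})\,j^{(3+\sigma)/\gamma}\log j.$$

By (A10), $z_j^\beta=O(j^{-1+2\sigma})$ almost surely. Put $\rho=(3+\sigma)/\gamma+3\sigma$. Then $\sum j^{-\rho}E\{\lambda_j\mid\mathcal F_j\}<\infty$, so $\sum j^{-\rho}\lambda_j<\infty$ and $N_j=O(j^\rho)$ almost surely. Now (A10) gives $\Delta(n)=O(n^{-(1-2\sigma)/(\beta\rho)})$. As $\sigma\to0$, the exponent tends to $\gamma/(3\beta)=\kappa$, uniformly over $\beta\ge3$ when $\gamma=3$. This proves (8). $\blacksquare$

### Proof of Theorems 2b) and 3b)

The idea is that a rule which almost never accepts points slightly outside a target error also stops accepting points inside it.

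*1) A reduction:* In $\mathcal E_\beta$, identify a point with its error $y\in(0,\frac14]$. Under $g_B$ the error has distribution function $F(y)=(4y)^\beta$. Let $r(n)>0$ be eventually nonincreasing, with limit 0. Let $\Omega_r$ be the event that $\Delta(n)\le r(n)$ for all large $n$.

For large $j$ and every $k\ge0$, put
$$\nu=\nu_{jk}=N_{j-1}+2^k-1,\qquad r=r(\nu)\le\tfrac18.$$
These quantities are $\mathcal F_j$-measurable, and $\nu\ge j-2+2^k$. Each step $t<2^{k+1}$ of iteration $j$ has at most $M=M(2\nu)$ states. Given $\mathcal F_j$, let $f(y)$ and $\tau(y)$ be the functions of Lemmas 2 and 3 at $p=\frac12+y$. Define two events:

- $U_{jk}$: a trial point with error in $(r,2r]$ is accepted at a step $t\in[2^k,2^{k+1})$ of iteration $j$.
- $V_{jk}$: $\Delta_j\le r$, and a trial point with error less than $\Delta_j$ is accepted at such a step.

We claim that $P\{\Omega_r\}=0$ if there are $s_{jk}\ge0$ such that, almost surely,

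$$P\{V_{jk}\mid\mathcal F_j\}\le C\,P\{U_{jk}\mid\mathcal F_j\}+s_{jk},\qquad\sum_{j,k}s_{jk}<\infty.\tag{A12}$$

On $\Omega_r$, take $j$ large and let $k$ satisfy $2^k\le\lambda_j<2^{k+1}$. Then $N_j-1\ge\nu$. So both $\Delta_j=\Delta(N_j-1)$ and $\Delta_{j+1}=\Delta(N_j)$ are at most $r(\nu)$. Thus $U_{jk}$ does not occur, and any decrease of the error in iteration $j$ is an occurrence of $V_{jk}$.

For fixed $j$ the events $U_{jk}$ are disjoint. By Lévy's lemma, $\sum_{j,k}P\{U_{jk}\mid\mathcal F_j\}<\infty$ almost surely on $\Omega_r$. By (A12) and Lévy's lemma again, only finitely many $V_{jk}$ occur there. The positive sequence $\Delta_j$ is then eventually nondecreasing, which is impossible on $\Omega_r$. This proves the claim.

*2) Few states:* Apply Lemma 2 with $\xi=\nu^{-2}$. Since $2^{k+1}/\xi\le\nu^4$,
$$|f'|\le K(f+\nu^{-2}),\qquad K=32(24\log\nu)^M.$$
Integrating the derivative of $\log(f+\nu^{-2})$ gives
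$$\sup_{(0,r]}f\le e^{2Kr}\Big(\inf_{(r,2r]}f+\nu^{-2}\Big).$$

Suppose that $\Delta_j\le r$, since otherwise $V_{jk}$ is empty. Under either generator, the trial point is better than the basepoint with probability at most $(4r)^\beta$. Its error lies in $(r,2r]$ with probability at least
$$h=\begin{cases}(2^\beta-1)(4r)^\beta,&\text{pure random search},\\ \frac12(2^{\beta/2}-1)(4r)^{\beta/2},&\text{mixed generator}.\end{cases}$$
As $h\le1$,
$$P\{V_{jk}\mid\mathcal F_j\}\le(4r)^\beta h^{-1}e^{2Kr}\big(P\{U_{jk}\mid\mathcal F_j\}+\nu^{-2}\big).$$
Also $\sum_{j\ge3}\nu_{jk}^{-2}\le2^{-k}$. So (A12) holds for pure random search if $Kr$ is bounded, and for the mixed generator if $r^{\beta/2}e^{2Kr}$ is bounded.

Let $M=m$. The first condition holds for $r(n)=A/(\log n)^m$ with any $A>0$. The second holds for $r(n)=A_2\log\log n/(\log n)^m$ if $64\cdot24^mA_2<m\beta/2$. This proves Theorem 2b).

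If $M(n)=o(\log n/\log\log n)$, then $K=\nu^{o(1)}$, and $Kr$ is bounded for $r(n)=n^{-\varepsilon/2}$. This proves the second assertion of Theorem 3b).

*3) The exponent $1/3$:* Consider pure random search with $M(n)=n^{o(1)}$. Let $r(n)=n^{-1/3-\sigma}$ with $\sigma>0$. The polynomial $f$ is either identically zero or positive on $[0,\frac14]$, because every finite string of bits has positive probability. So Lemma 3 gives
$$|(f^{1/3})'|\le\tfrac43(k+1)(M\tau)^{1/3}.$$
Let $y\le r<y'\le2r$. Integrate from $y$ to $y'$, and use $(a+b)^3\le4a^3+4b^3$ and Hölder's inequality. This gives
$$f(y)\le4f(y')+40(k+1)^3Mr^2\int_y^{2r}\tau(u)\,du.$$

Take the infimum over $y'$, and integrate with respect to $dF(y)$ over $(0,r]$. The left side then bounds $P\{V_{jk}\mid\mathcal F_j\}$. The first term on the right contributes at most $4P\{U_{jk}\mid\mathcal F_j\}/(2^\beta-1)$. For the second term, $F(u)\,du=(u/\beta)\,dF(u)$, so
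$$\int_0^r\!\int_y^{2r}\tau(u)\,du\,dF(y)\le\int_0^{2r}\tau(u)F(u)\,du\le\frac{2r}\beta\,E\{\min(\lambda_j,2^k)\mid\mathcal F_j\}.$$
Since $(k+1)^3M(2\nu)\le C\nu^\sigma$, the inequality in (A12) holds with
$$s_{jk}=C\nu^{-1-2\sigma}\,E\{\min(\lambda_j,2^k)\mid\mathcal F_j\}.$$

We have $\nu\ge2^k$, and $\nu\ge N_{j-1}+t-1$ for $t\le2^k$. Therefore
$$\nu^{-1-2\sigma}\min(\lambda_j,2^k)\le2^{-k\sigma}\sum_{n=N_{j-1}}^{N_j-1}n^{-1-\sigma}.$$
The sum of the right side over $k\ge0$ and $j\ge2$ is bounded by a constant. As $\nu$ is $\mathcal F_j$-measurable, $E\sum s_{jk}<\infty$. Thus (A12) holds, and $P\{\Omega_r\}=0$.

*4) The exponent $1/\beta$:* After $n$ measurements, the basepoint is $w_1$ or one of the first $n$ trial points. For pure random search and $r(n)=n^{-1/\beta-\sigma}$,
$$P\{\Delta(n)\le r(n)\}\le P\{\Delta_1\le r(n)\}+n(4r(n))^\beta\to0.$$
Again $P\{\Omega_r\}=0$. Parts 3) and 4), with $\sigma=\varepsilon/2$, give the first assertion of Theorem 3b). $\blacksquare$
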